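\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[nameinlink,capitalize,noabbrev]{cleveref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Ar}{\mathcal A}
\newcommand{\Qv}{\mathcal Q}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Emb}{Emb}

\title{Generic $C^1$ manifolds of dimension at least four\\ admit no stable symplectic model reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Symplectic autoencoders compress Hamiltonian data while retaining a canonical structure in the latent space. Recent approximation results suggest that this constraint costs no expressivity. We prove that, once the encoder and decoder are required to be Lipschitz stable, it can rule out compression altogether. A $C^1$ embedded $d$-dimensional cube in $\R^{2n}$ is reconstructed exactly by a stable autoencoder of latent dimension $d$. For $d\ge4$ and a generic embedding, however, the error of symplectic autoencoders is bounded away from zero for every fixed Lipschitz bound and every latent dimension smaller than $2n$. The result is independent of the architecture, persists when symplecticity is only penalized, and excludes all finite latent dimensions in an infinite-dimensional phase space. The same obstruction occurs along a single trajectory of a smooth Hamiltonian system. It disappears for manifolds of class $C^{1,\alpha}$, for any $\alpha>0$. The proof extracts from a nonlinear reduction of a four-dimensional set a linear symplectic map that lowers dimension.
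\end{abstract}

\section{Introduction}

Nonlinear model reduction rests on the observation that a family of solutions depending on few parameters can be described by few coordinates, even when no small linear space approximates it \cite{hesthaven,lee}. To be useful in computation, such a description must be stable: small errors in the state or in the latent variables must have small effects. Cohen, DeVore, Petrova and Wojtaszczyk \cite{cohen} formalized this requirement by fixing a Lipschitz bound for the encoder and the decoder. For a manifold with a bi-Lipschitz parameterization the requirement is harmless, since the parameters themselves can serve as latent variables.

For Hamiltonian systems one asks in addition that the decoder be symplectic, so that the reduced equations are again Hamiltonian \cite{peng}. This condition can be penalized during training \cite{buchfink} or built into the network \cite{brantner,chen,feng}. Feng, Tang, Xie, Zhang and Zhu \cite{feng} give an approximation theorem for smooth symplectic embeddings by compositions of shears and base their symplecticity-preserving autoencoder (SpAE) on it. They conclude that the constraint entails no loss of nonlinear expressivity. Their theorem does not control Lipschitz constants. Yet their comparison of the training loss with the reconstruction error assumes that the network is uniformly bi-Lipschitz \cite[Section~3.3]{feng}.

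This leaves a basic question. If a data manifold has a stable autoencoder of small latent dimension, does it also have a stable symplectic one, perhaps of somewhat larger latent dimension? One would expect a factor of two to suffice, because a smooth closed two-form on a $d$-dimensional cube is induced by a map into $\R^{2d}$, namely the graph of a primitive.

In this work, we show that the answer is negative in the strongest possible sense. For a generic $C^1$ manifold of dimension $d\ge4$ in $\R^{2n}$, stable symplectic autoencoders cannot reach arbitrary accuracy if they remove even one canonical pair. Thus the latent dimension that is needed jumps from $d$ to $2n$, however large $n$ is. The obstruction also affects nearly flat smooth symplectic embeddings and trajectories of smooth Hamiltonian systems. We complement it by showing that a H\"older continuous derivative restores a latent dimension independent of $n$.

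\Cref{sec:main} defines stable autoencoders and states the incompressibility theorems. \Cref{sec:spae} gives their consequences for SpAE and the positive result. \Cref{sec:proofs} contains the proofs, and \Cref{sec:conclusion} discusses what remains open.

\section{Incompressibility of generic manifolds}\label{sec:main}

\subsection{Stable and symplectic autoencoders}

On each space $\R^{2m}$, with coordinates $(q,p)$, let
\[
\omega(a,b)=a^\top J_{2m}b,\qquad J_{2m}=\begin{pmatrix}0&I_m\\-I_m&0\end{pmatrix}.
\]
The full phase space is $\R^{2n}$. In this section we allow $n=\infty$, in which case $\R^{2n}$ means $\ell^2\times\ell^2$. Latent dimensions are always finite. As in \cite{feng}, $S_c:\R^{2k}\to\R^{2n}$ is the inclusion of the first $k$ canonical pairs. Norms of vectors are Euclidean.

\begin{definition}[Stable autoencoder]
Let $L\ge1$. An \emph{$L$-stable autoencoder} of latent dimension $m$ is a pair of $L$-Lipschitz maps $\sigma^+:\R^{2n}\to\R^m$ and $\sigma:\R^m\to\R^{2n}$. It is \emph{symplectic} if $m=2k$ and $\sigma$ is a $C^1$ map with $(D\sigma)^\top J_{2n}D\sigma=J_{2k}$.
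\end{definition}

We do not require $\sigma$ to be injective or $\sigma^+$ to be a symplectic projection. Lower bounds for this class therefore apply to every architecture with a symplectic decoder.

Let $I=[0,1]^d$, and let $\Emb$ be the set of $C^1$ embeddings $f:I\to\R^{2n}$. It is open in the Banach space $C^1(I;\R^{2n})$. A property holds for \emph{generic} $f$ if it holds on a countable intersection of open dense subsets of $\Emb$. Such an intersection is dense by Baire's theorem.

Every $f\in\Emb$ is bi-Lipschitz. Extending $f$ and $f^{-1}$ by Kirszbraun's theorem gives a stable autoencoder of latent dimension $d$ that reconstructs $f(I)$ exactly.

To cover penalty methods such as \cite{buchfink}, consider the loss
\begin{equation}\label{eq:loss}
\int_I\Bigl(|f(\mu)-\sigma(z(\mu))|^2+\bigl\|D\sigma(z(\mu))^\top J_{2n}D\sigma(z(\mu))-J_{2k}\bigr\|_F^2\Bigr)\,d\mu,
\qquad z=\sigma^+\circ f .
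\end{equation}
Let $\varepsilon_{k,L}(f)$ be its infimum over all $L$-stable autoencoders of latent dimension $2k$ with a $C^1$ decoder. For a symplectic autoencoder, \eqref{eq:loss} is the mean-square reconstruction error.

\subsection{Incompressibility theorems}

We now state the main results. They are proved in \Cref{sec:proofs}.

\begin{theorem}[No stable symplectic reduction]\label{thm:main}
Let $d\ge4$ be finite and $d\le2n\le\infty$. For a generic $f\in\Emb$,
\[
\varepsilon_{k,L}(f)>0\qquad\text{for every }k<n\text{ and every }L\ge1 .
\]
For fixed $k<n$ and $L$, this inequality holds on an open dense subset of $\Emb$.
\end{theorem}

When $2k\ge d$ and $L$ is large, either term of \eqref{eq:loss} can be made to vanish. The theorem says that they cannot be made small together, whatever the width or depth of the networks. The reason is local and concerns only the two-form $f^*\omega=\omega(Df\,\cdot,Df\,\cdot)$.

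\begin{theorem}[Incompressibility of symplectic pullbacks]\label{thm:pullback}
Let $d\ge4$ be finite and $d\le2n\le\infty$. A generic $f\in\Emb$ has the following property. If $U\subset I$ is open and nonempty, and a Lipschitz map $e:U\to\R^{2k}$ satisfies
\[
e^*\omega=f^*\omega\quad\text{almost everywhere on }U,
\]
then $k\ge n$.
\end{theorem}

Since $U$ is arbitrary, subdividing the parameter domain does not remove the obstruction. By Darboux's theorem, neither does replacing $\R^{2k}$ with another smooth symplectic manifold. For $d=4$, the theorem gives $C^1$ functions of four variables such that $\sum_{i=1}^n dq_i\wedge dp_i$ cannot be written with fewer than $n$ terms using Lipschitz functions. For a smooth closed two-form on the same cube, four terms always suffice.

The closest earlier obstructions concern the prescribed Jacobian equation. Burago and Kleiner \cite{burago} and McMullen \cite{mcmullen} found densities that are not Jacobians of bi-Lipschitz maps; see also \cite{dymond}. Tak\'a\v{c} \cite{takac} showed that the equation remains unsolvable for some bounded densities when infinite sums of Jacobians of Lipschitz maps are allowed. These results exhibit forms that cannot be realized. In model reduction the form is already realized by $f$, and the question is whether the dimension of the target can be lowered.

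Our proof uses an idea from the recent solution of the Lang--Plaut problem \cite{openai}. That work attaches periodic sheets at recurring scales, maximizes two derivative columns lexicographically, and widens strips so that the second maximum takes effect. Earlier arguments based on maximal stretching appear in \cite{burago,laakso}. The contradiction in \cite{openai} comes from packing too many separated points in a ball, which cannot happen here because our sets embed in $\R^4$. The new ingredients are a third direction, which allows arbitrarily many strips to be connected without crossings, the resulting gluing theorem (\Cref{thm:glue}), and a rigidity argument for the areas of loops (\Cref{thm:rigid}).

\section{Consequences for symplecticity-preserving autoencoders}\label{sec:spae}

In this section $n$ is finite. A \emph{shear} is a map $(q,p)\mapsto(q+\nabla V(p),p)$ or $(q,p)\mapsto(q,p+\nabla V(q))$. The SpAE of \cite{feng} has the form
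\begin{equation}\label{eq:spae}
\sigma=\mathcal T\circ S_c,\qquad \sigma^+=S_c^\top\circ\mathcal T^{-1},
\end{equation}
where $\mathcal T$ is a composition of smooth shears. If $\mathcal T$ and $\mathcal T^{-1}$ are $L$-Lipschitz, this is an $L$-stable symplectic autoencoder.

\subsection{Nearly flat symplectic embeddings}

A \emph{$\delta$-flat graph} is a set $\{S_cz+b(z):z\in\R^4\}$, where $b:\R^4\to(S_c\R^4)^\perp$ is $\delta$-Lipschitz. The linear encoder $S_c^\top$ and the decoder $S_c+b$ reconstruct it exactly, and they are $(1+\delta)$-stable.

\begin{theorem}\label{thm:flat}
Let $n\ge3$, $\delta>0$ and $L\ge1$. There exist a smooth symplectic embedding $\sigma_*:\R^4\to\R^{2n}$ whose image is a $\delta$-flat graph, a finite set $\mathcal X\subset\sigma_*(\R^4)$ and $c>0$ such that
\[
\max_{x\in\mathcal X}|x-\sigma(\sigma^+(x))|\ge c
\]
for every $L$-stable symplectic autoencoder of latent dimension less than $2n$.
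\end{theorem}

The embedding $\sigma_*$ satisfies the hypotheses of \cite[Theorem~2.2]{feng}. Hence that theorem has no version in which the bi-Lipschitz constant of $\mathcal T$ is bounded in terms of $n$ and the flatness of the image, even if the latent dimension is raised from $4$ to $2n-2$.

\subsection{A single Hamiltonian trajectory}

On an unbounded time interval, one smooth system defeats all values of $L$.

\begin{theorem}\label{thm:orbit}
Let $n\ge3$ and $\delta>0$. There exist $H\in C_c^\infty(\R^{2n})$ and a solution $x:[0,\infty)\to\R^{2n}$ of $\dot x=J_{2n}\nabla H(x)$, contained in a $\delta$-flat graph, with the following property. For every $L\ge1$ there is $c>0$ such that
\[
\sup_{t\ge0}|x(t)-\sigma(\sigma^+(x(t)))|\ge c
\]
for every $L$-stable symplectic autoencoder of latent dimension less than $2n$.
\end{theorem}

In contrast, the four-dimensional model $\dot z=S_c^\top J_{2n}\nabla H(S_cz+b(z))$ has a Lipschitz vector field and reproduces this trajectory exactly for all $t\ge0$.

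\subsection{Sharpness of the regularity}

Both the low regularity and the fixed Lipschitz bound are needed in \Cref{thm:main}.

\begin{theorem}\label{thm:positive}
In each of the following cases, for all small $\varepsilon>0$, there is a composition $\mathcal T$ of ten smooth shears such that $\mathcal T^{\pm1}$ are $L$-Lipschitz and the autoencoder \eqref{eq:spae} of latent dimension $2k$ has error at most $\varepsilon$ on $f(I)$.
\begin{enumerate}
\item[(a)] The embedding $f$ is of class $C^{1,\alpha}$ with $0<\alpha<1$, $2d/\alpha<k\le n$, and $L=C$.
\item[(b)] The embedding $f$ belongs to a certain open dense subset of $\Emb$, $2d<k\le n$, and $L=C\log(1/\varepsilon)$.
\end{enumerate}
Here $C$ depends on $f$ and $k$ but not on $\varepsilon$.
\end{theorem}

For generic $f$, $d\ge4$ and $2d<k<n$, the Lipschitz bound needed for accuracy $\varepsilon$ therefore tends to infinity as $\varepsilon\to0$, and it grows at most logarithmically.

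\section{Proofs}\label{sec:proofs}

We first replace the equation $e^*\omega=f^*\omega$ by an inequality for polygons, which makes sense on arbitrary sets and passes to limits. We then construct a map on a subset of $\R^4$ for which every solution of this inequality must treat distant copies of the same data in the same way. This forces the existence of a linear symplectic map from $\R^{2k+2}$ to $\R^{2k}$, which is impossible.

\subsection{Preliminaries}

We use Rademacher's theorem and Kirszbraun's theorem, which extends a Lipschitz map from a subset of one Hilbert space into another without increasing its Lipschitz constant \cite{benyamini}.

Let $\lambda$ be the one-form $\lambda_a(v)=\frac12\omega(a,v)$, so that $d\lambda=\omega$. For a Lipschitz map $f$, we have $d(f^*\lambda)=f^*\omega$ in distributions, and Stokes' formula holds on triangles. A \emph{polygon} is a finite sequence $\gamma=(\gamma_0,\dots,\gamma_m)$ with $\gamma_m=\gamma_0$. Put
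\[
\Ar(\gamma)=\frac12\sum_{t=0}^{m-1}\omega(\gamma_t,\gamma_{t+1}),\qquad
\Qv(\gamma)=\sum_{t=0}^{m-1}|\gamma_{t+1}-\gamma_t|^2 .
\]

\begin{definition}[$\Lambda$-reduction]
Let $Y$ be a subset of a Euclidean space and $f:Y\to\R^{2n}$. A \emph{$\Lambda$-reduction} of $f$ in $\R^{2k}$ is a $\Lambda$-Lipschitz map $e:Y\to\R^{2k}$ such that
\[
|\Ar(e\circ\gamma)-\Ar(f\circ\gamma)|\le\Lambda\,\Qv(\gamma)
\]
for every polygon $\gamma$ with vertices in $Y$.
\end{definition}

This property is preserved by restriction, by translation of the domain, by adding constants to $e$ or $f$, and by the rescaling $(e,f)\mapsto(e(r\,\cdot)/r,f(r\,\cdot)/r)$. It is also preserved when $\Lambda$ or $k$ is increased. Each defining inequality involves finitely many points, so the property passes to pointwise limits.

\begin{lemma}\label{lem:area}
\begin{enumerate}
\item[(a)] Let $U\subset\R^d$ be open and convex. If $e:U\to\R^{2k}$ and $f:U\to\R^{2n}$ are $M$-Lipschitz, $M\ge1$, and $e^*\omega=f^*\omega$ almost everywhere, then $e$ is a $2M^2$-reduction of $f$.
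\item[(b)] If $(\sigma^+,\sigma)$ is an $L$-stable symplectic autoencoder and $f:Y\to\R^{2n}$ is $2$-Lipschitz, then $\sigma^+\circ f$ is an $8L^4$-reduction of $\sigma\circ\sigma^+\circ f$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Join consecutive vertices of $\gamma$ by segments and fill the resulting loop with triangles in $U$. By Fubini's theorem and Stokes' formula, $e^*\lambda$ and $f^*\lambda$ have the same integral over almost every small translate of the loop. On a segment $[a,b]$,
\begin{equation}\label{eq:edge}
\Bigl|\int_{[a,b]}f^*\lambda-\tfrac12\omega(f(a),f(b))\Bigr|
=\frac12\Bigl|\int_{[a,b]}\omega(f-f(a),df)\Bigr|\le M^2|b-a|^2,
\end{equation}
and the same holds for $e$. Summing proves the inequality for almost every small translate of $\gamma$, and continuity proves it for $\gamma$.

(b) Apply (a) to the identity of $\R^{2k}$ and $\sigma$, with the polygon $z=\sigma^+\circ f\circ\gamma$. This gives $|\Ar(z)-\Ar(\sigma\circ z)|\le2L^2\Qv(z)\le8L^4\Qv(\gamma)$.
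\end{proof}

\begin{lemma}\label{lem:finite}
If $f:Y\to\R^{2n}$ has no $\Lambda$-reduction in $\R^{2k}$, then there are a finite set $X\subset Y$ and $c>0$ such that no map $f':X\to\R^{2n}$ with $\max_X|f'-f|\le c$ has one.
\end{lemma}

\begin{proof}
Otherwise, fix $y_0\in Y$. For every finite $X\ni y_0$ and every $c>0$, choose such an $f'$ and a $\Lambda$-reduction of it that vanishes at $y_0$. Its value at $y$ has norm at most $\Lambda|y-y_0|$. Let $X$ increase and $c$ decrease. The pointwise limit along an ultrafilter is a $\Lambda$-reduction of $f$.
\end{proof}

\subsection{A gluing theorem}

Fix $k<n$, and regard $\R^{2k+2}$ as the span of the first $k+1$ canonical pairs of $\R^{2n}$. Write points of $\R^4$ as $(x,y)$ with $x\in\R^3$, and call $y$ the \emph{height}. The \emph{slices} of a subset of $\R^4$ are its sections at fixed heights. Let $\tau_1,\tau_2,\tau_3$ be the standard basis of $\R^3=\R^3\times\{0\}$. For $z=(s,\eta)\in\R^2$, put $\iota(z)=(0,0,s,\eta)$.

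A \emph{pattern} is a finite set $Z\subset\R^2$ with at least two points, together with a $1$-Lipschitz map $h:Z\to\R^{2k+2}$. A \emph{link} is a pair of distinct points $z=(s,\eta)$ and $z'=(s',\eta)$ of $Z$ with the same second coordinate and with $h(z)=h(z')$.

\begin{theorem}[Gluing]\label{thm:glue}
There exist a set $Y\subset[0,1]^4$ and a $3$-Lipschitz map $g:Y\to\R^{2k+2}$ with the following property. Let $A:\R^4\to\R^{2n}$ be linear, let $\delta>0$, and suppose that $A+\delta g$ has a $\Lambda$-reduction $e:Y\to\R^{2k}$. Then there is $\xi\in\R^{2k}$ such that, for every pattern $(Z,h)$ with $\Lip h<1$, the map $A\iota+\delta h$ has a $\Lambda$-reduction $\tilde e:Z\to\R^{2k}$ satisfying
\begin{equation}\label{eq:glue}
\tilde e(z')-\tilde e(z)=(s'-s)\,\xi\qquad\text{for every link }(z,z').
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: periodic templates.}
Call a pattern \emph{rational} if all coordinates of its points and values are rational and $Z\subset[0,\infty)\times(\|h\|_\infty,\infty)$. Fix such a pattern and number its links $1,\dots,N$. Let $s_{\max}$ and $\eta_{\max}$ be the largest first and second coordinates in $Z$. Put
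\[
\Delta=2\|h\|_\infty+1,\qquad b_3=\min\Bigl\{1,\ \tfrac12\min_{z\ne z'}|z-z'|\Bigr\}.
\]
Given positive integers $b_1,b_2$, set $a_i=b_i+\Delta$ for $i=1,2$, and
\begin{equation}\label{eq:periods}
P_1=(N+1)a_1,\qquad P_2=2a_2,\qquad P_3=s_{\max}+1+\Delta .
\end{equation}
Let $\Gamma=\prod_{i=1}^3P_i\Z$ and $Q=\prod_{i=1}^3(0,b_i)$. Consider the following lines in $\R^4$:
\begin{itemize}
\item for each $z=(s,\eta)\in Z$, the \emph{row} $\R\times\{0\}\times\{s\}\times\{\eta\}$;
\item for the $\ell$-th link $(z,z')$, the two \emph{columns} $\{\ell a_1\}\times\R\times\{s\}\times\{\eta\}$ and $\{\ell a_1\}\times\R\times\{s'\}\times\{\eta\}$;
\item for the same link, the \emph{bridge} $\{\ell a_1\}\times\{a_2\}\times\R\times\{\eta\}$.
\end{itemize}
The \emph{tube} of a line is its sum with $Q+\Gamma$. Let $W$ be the union of all tubes and the \emph{base} $\R^3\times\{0\}$. It has finitely many nonempty slices, each open in $\R^3$. Define $\hat h$ to be $0$ on the base, $h(z)$ on the tube of the row of $z$, and $h(z)=h(z')$ on the three tubes of a link $(z,z')$.

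We check that $\hat h$ is well defined and $2$-Lipschitz. Any two of its values differ by less than $\Delta$. There are three cases.
\begin{itemize}
\item Every tube is at distance greater than $\|h\|_\infty$ from the base.
\item On the tube of a row or column belonging to $z$, the last two coordinates have the form $z+(v+mP_3,0)$ with $0<v<b_3$ and $m\in\Z$. Take two such points, belonging to $z\ne z'$. If they have the same $m$, their distance is at least $|z-z'|-b_3\ge\frac12|h(z)-h(z')|$. Otherwise it is at least $\Delta$.
\item The tube of a bridge is separated by $\Delta$ from all row tubes in the second coordinate, and from all tubes of other links in the first coordinate. The remaining tubes belong to its own link and carry the same value.
\end{itemize}
We call the $\Gamma$-periodic pair $(W,\hat h)$ a \emph{template}. There are countably many templates.

\medskip
\emph{Step 2: construction of $Y$ and $g$.}
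Let $(W_j,\hat h_j)_{j\ge1}$ be a sequence in which every template occurs infinitely often. Start with $Y_0=(0,1)^3\times\{0\}$ and $g=0$. Suppose that $Y_{j-1}$ has finitely many nonempty slices, all open, and that $g$ takes finitely many values on $Y_{j-1}$ and has Lipschitz constant less than $3$ there. For small $r>0$, define
\begin{equation}\label{eq:stage}
\begin{aligned}
Y_j&=\{(x,y+r\eta):(x,y)\in Y_{j-1},\ (x/r,\eta)\in W_j\},\\
g(x,y+r\eta)&=g(x,y)+r\,\hat h_j(x/r,\eta).
\end{aligned}
\end{equation}
For small $r$, the number $y+r\eta$ determines $y$ and $\eta$, so the definition is unambiguous. Since $W_j$ contains the base, it extends the previous stage. Call $(x,y)$ the parent of $(x,y+r\eta)$.

Consider two points of $Y_j$. If their parents have the same height and the same value of $g$, the difference quotient of $g$ is at most $2$ by Step 1. Otherwise the distance between the parents has a positive lower bound independent of $r$, because there are finitely many heights and values. The points and their values differ from those of the parents by $O(r)$, so the quotient is at most $\Lip(g|_{Y_{j-1}})+O(r)$.

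Choose $r=r_j\le2^{-j}$ so small that $\Lip(g|_{Y_j})<3$ and $r_j\eta\le2^{-j}$ for all heights $\eta$ of $W_j$. This completes the induction. Put $Y=\bigcup_jY_j$. Its slices are open.

\medskip
\emph{Step 3: an extremal derivative.}
Let $e$ be as in the statement. On each slice, $x\mapsto e(x,y)$ is differentiable almost everywhere. Let $\mathcal D\subset(\R^{2k})^3$ be the closure of the set of its derivatives, taken over all slices and all points of differentiability. Let $\mathcal C$ be the convex hull of $\mathcal D$. Both sets are compact.

Order the $6k$ entries of a matrix column by column, and let $E=(E_1,E_2,E_3)$ be the lexicographically largest element of $\mathcal C$. It is an extreme point of $\mathcal C$, so $E\in\mathcal D$. We shall take $\xi=E_3$.

For every $\varepsilon>0$ there is $\theta(\varepsilon)>0$ such that, for $i\in\{1,2,3\}$ and every random matrix $\Xi$ with values in $\mathcal C$,
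\begin{equation}\label{eq:extreme}
|\Ex\,\Xi_m-E_m|\le\theta(\varepsilon)\ \text{ for all }m\le i
\quad\Longrightarrow\quad \Ex|\Xi_i-E_i|\le\varepsilon .
\end{equation}
Indeed, otherwise a weak limit of laws gives a random matrix in $\mathcal C$ with $\Ex\,\Xi_m=E_m$ for $m\le i$ and $\Ex|\Xi_i-E_i|\ge\varepsilon$. Its first entry is at most that of $E$ and has the same mean, so the two agree almost surely. Given this, the same argument applies to the second entry, and then successively to all of the first $2ki$ entries. Hence $\Xi_i=E_i$ almost surely, a contradiction.

\medskip
\emph{Step 4: blow-up.}
We claim that, for every template, $A+\delta\hat h$ has a $\Lambda$-reduction $u:W\to\R^{2k}$ such that
\begin{equation}\label{eq:blowup}
u(x,0)=Ex,\qquad D_xu\in\mathcal C\ \text{ almost everywhere on every slice.}
\end{equation}
Let $e(\cdot,y_0)$ be differentiable at $x_0$, with derivative $E'$. For some $j_0$ and some ball $O$ around $x_0$, the set $O\times\{y_0\}$ lies in $Y_{j_0}$. The map $g$ is constant on it, being continuous with finitely many values. For each $j>j_0$ at which the given template is used, choose $x_j\in r_j\Gamma$ with $|x_j-x_0|=O(r_j)$, and put
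\[
u_j(x,\eta)=\frac{e(x_j+r_jx,\ y_0+r_j\eta)-e(x_j,y_0)}{r_j}.
\]
By \eqref{eq:stage} and periodicity, on any bounded part of $W$ and for large $j$, the map $u_j$ is defined and is a $\Lambda$-reduction of $A+\delta\hat h$. Moreover $D_xu_j\in\mathcal C$ almost everywhere, and $u_j(x,0)\to E'x$.

A subsequence converges locally uniformly. The derivatives converge weakly, so the condition $D_xu\in\mathcal C$ persists because $\mathcal C$ is closed and convex. This proves the claim with $E'$ in place of $E$. Since $E\in\mathcal D$, we may let $E'\to E$ and extract a second subsequence, which gives \eqref{eq:blowup}.

\medskip
\emph{Step 5: transport along the lines.}
Fix a rational pattern. For any choice of $b_1,b_2$, take $u$ as in Step 4 and put $\psi(x,\eta)=u(x,\eta)-Ex$. Comparison with the base gives $|\psi|\le\Lambda\eta_{\max}$. Define
\[
R(\varepsilon)=\lceil2\Lambda\eta_{\max}/\theta(\varepsilon)\rceil,
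\]
which does not depend on $b_1,b_2$. Consider an axis-parallel box in a slice of $W$ whose sides in the directions $1,\dots,i$ have length at least $R(\varepsilon)$. For $m\le i$, the mean of $\partial_m\psi$ over the box has norm at most $\theta(\varepsilon)$. By \eqref{eq:extreme},
\begin{equation}\label{eq:box}
\text{the mean of }|\partial_i\psi|\text{ over such a box is at most }\varepsilon .
\end{equation}

Let $\kappa>0$. By \eqref{eq:periods}, $P_3$ depends only on the pattern, and $P_2$ only on the pattern and $b_2$. We may therefore choose, in this order,
\[
b_2=R(\kappa/P_3),\qquad b_1=\max\{b_2,R(\kappa/P_2)\},
\]
and an integer $T$ with $TP_i\ge R(\kappa/P_i)$ for $i=1,2,3$. Let $\zeta\in Q+\Gamma$ be the random vector with coordinates $\zeta_i=v_i+P_i\nu_i$, where $v_i$ is uniform on $(0,b_i)$, $\nu_i$ is uniform on $\{0,\dots,T-1\}$, and all six variables are independent.

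Let $p$ lie on one of the lines of Step 1, with direction $\tau_i$, and let $t$ be independent and uniform on $(0,P_i)$. Condition on $v_i$ and on $\nu_m$ for $m\ne i$. Then $p+\zeta+t\tau_i$ is uniformly distributed in a box inside the tube of the line. This box has side $TP_i$ in direction $i$, and side $b_m\ge R(\kappa/P_i)$ in each direction $m<i$. Thus \eqref{eq:box} gives
\[
\Ex\int_0^{P_i}|\partial_i\psi(p+\zeta+t\tau_i)|\,dt\le\kappa .
\]
Consequently $\Ex|\psi(p'+\zeta)-\psi(p+\zeta)|\le\kappa$ whenever $p,p'$ lie on this line and $|p-p'|\le P_i$.

For each link, $\iota(z)$ is joined to $\iota(z')$ by five such segments, along a row, a column, the bridge, a column and a row. Hence some value of $\zeta$ satisfies
\[
\sum_{\text{links}}|\psi(\iota(z')+\zeta)-\psi(\iota(z)+\zeta)|\le5N\kappa .
\]
Since $\hat h(\iota(z)+\zeta)=h(z)$, the map $\tilde e(z)=u(\iota(z)+\zeta)$ is a $\Lambda$-reduction of $A\iota+\delta h$. It satisfies \eqref{eq:glue} with $\xi=E_3$ up to an error $5N\kappa$. Normalizing it at one point and letting $\kappa\to0$ along a subsequence proves the theorem for rational patterns.

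Finally, let $\Lip h<1$. Translate $Z$ into $(0,\infty)\times(\|h\|_\infty,\infty)$ and approximate all coordinates and values by rationals, replacing equal numbers by equal rationals. Close approximations are rational patterns, and links remain links. One more passage to the limit completes the proof.
\end{proof}

\subsection{A map without reductions}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $Y$ and $g$ be as in \Cref{thm:glue}. For every linear $A:\R^4\to\R^{2n}$, every $\delta>0$ and every $\Lambda$, the map $A+\delta g$ has no $\Lambda$-reduction in $\R^{2k}$.
\end{theorem}

\begin{proof}
Suppose that it has one, and let $\xi$ be given by \Cref{thm:glue}. Let $\T=\R/\Z$, with distance $|t-t'|$, and let $w(t)=(\cos2\pi t,\sin2\pi t)/2\pi$. Then
\[
\tfrac2\pi|t-t'|\le|w(t)-w(t')|\le|t-t'| .
\]
Call a loop $\gamma:\T\to\R^{2k+2}$ \emph{admissible} if $\Lip\gamma\le\frac12$, and put $G(t,a)=A\iota(w(t))+\delta a$. We first construct a single map $\Theta:\T\times\R^{2k+2}\to\R^{2k}$ such that, for every admissible $\gamma$,
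\begin{equation}\label{eq:universal}
w(t)\mapsto\Theta(t,\gamma(t))\quad\text{is a $\Lambda$-reduction of}\quad w(t)\mapsto G(t,\gamma(t)).
\end{equation}

Take admissible loops $\gamma_1,\dots,\gamma_m$ and a finite set $F\subset\T$ with at least two points. For large $\rho$, the points and values
\[
z_{i,t}=w(t)+(i\rho,0),\qquad h(z_{i,t})=\gamma_i(t)\qquad(1\le i\le m,\ t\in F)
\]
form a pattern with $\Lip h\le\pi/4$. If $i\ne j$ and $\gamma_i(t)=\gamma_j(t)$, then $(z_{i,t},z_{j,t})$ is a link. By \eqref{eq:glue}, the vector $\tilde e(z_{i,t})-i\rho\xi$ therefore depends only on $(t,\gamma_i(t))$. Calling it $\Theta(t,\gamma_i(t))$, we obtain \eqref{eq:universal} for these loops and for $t\in F$.

Two points $(t,a)$ and $(t',a')$ with $|a-a'|\le\frac12|t-t'|$ lie on the graph of an admissible loop, obtained by linear interpolation on both arcs. Once that loop and the times $t,t'$ are included in the finite data,
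\begin{equation}\label{eq:cone}
|\Theta(t,a)-\Theta(t',a')|\le\Lambda|t-t'|.
\end{equation}
Every point is joined to $(0,0)$ by a finite chain of such pairs. After the normalization $\Theta(0,0)=0$, the values at each point are thus eventually bounded as the finite data increase. The limit along an ultrafilter is the required map $\Theta$.

This map is Lipschitz. Indeed, \eqref{eq:cone} with $a=a'$ controls the variable $t$. If $|a-a'|\le\frac14$, compare both $(t,a)$ and $(t,a')$ with $(t+2|a-a'|,a')$ to obtain $|\Theta(t,a)-\Theta(t,a')|\le4\Lambda|a-a'|$.

Apply \eqref{eq:universal} to regular polygons inscribed in the circle. As the mesh tends to zero, so does $\Qv$. By the estimate \eqref{eq:edge}, the loops $\Theta(t,\gamma(t))$ and $G(t,\gamma(t))$ have the same integral of $\lambda$. Consider the locally bounded one-form
\[
\beta=\Theta^*\lambda-G^*\lambda\qquad\text{on }\T\times\R^{2k+2}.
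\]
Translates of admissible graphs are admissible graphs. By Fubini's theorem, $\Theta$ is differentiable at almost every point of almost every translate of a given graph, and then $\beta$ has integral zero over that translate. Hence each mollification $\beta_r$ of $\beta$ has integral zero over the graph of every smooth admissible loop.

Varying a smooth loop with $\Lip\gamma<\frac12$ in an arbitrary smooth direction $v(t)$ gives
\[
\int_\T(d\beta_r)_{(t,\gamma(t))}\bigl((0,v(t)),(1,\dot\gamma(t))\bigr)\,dt=0 .
\]
Such loops pass through any point with any velocity of norm less than $\frac12$. Therefore $d\beta_r((0,v),(1,v'))=0$ everywhere, for all $v$ and all $|v'|<\frac12$. Subtracting the case $v'=0$ shows that $d\beta_r((0,v),(0,v'))=0$ for all $v,v'$.

Now $d\beta=\Theta^*\omega-G^*\omega$. Letting $r\to0$, we find that at almost every point
\[
\omega(D_a\Theta\,v,\ D_a\Theta\,v')=\delta^2\omega(v,v')\qquad\text{for all }v,v'\in\R^{2k+2}.
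\]
Since $\omega$ is nondegenerate, $D_a\Theta:\R^{2k+2}\to\R^{2k}$ is injective. This is a contradiction.
\end{proof}

The obstruction can be placed in an arbitrarily small smooth perturbation.

\begin{lemma}\label{lem:bump}
Let $d\ge4$, $k<n$ and $\Lambda,\delta>0$. Let $A:\R^d\to\R^{2n}$ be affine and $B\subset\R^d$ an open ball. There exist $\varphi\in C_c^\infty(B;\R^{2k+2})$ with $\Lip\varphi\le\delta$ and a finite set $X\subset B$ such that $(A+\varphi)|_X$ has no $\Lambda$-reduction in $\R^{2k}$.
\end{lemma}

\begin{proof}
Regard $Y$ as a subset of $\R^4\times\{0\}\subset\R^d$. Set $g=0$ outside a large ball, and extend it by Kirszbraun's theorem to a compactly supported $3$-Lipschitz map on $\R^d$. Let $A_0$ be the linear part of $A$. By \Cref{thm:rigid} and \Cref{lem:finite}, if $\tilde g$ is a sufficiently close mollification of $g$, then $A_0+\frac\delta3\tilde g$ has no $\Lambda$-reduction on some finite set. Take $\varphi(\mu)=\frac\delta3r\,\tilde g((\mu-\mu_0)/r)$, where $\mu_0$ is the center of $B$ and $r$ is small.
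\end{proof}

\subsection{Proofs of Theorems \ref{thm:main} and \ref{thm:pullback}}

For an open ball $U\subset I$, $k<n$ and $\Lambda>0$, let $\mathcal G(U,k,\Lambda)$ be the set of $f\in\Emb$ such that $f|_U$ has no $\Lambda$-reduction in $\R^{2k}$. It is open by \Cref{lem:finite}.

It is also dense. Given $f$, let $A$ be its first-order Taylor polynomial at a point $\mu_0\in U$, and let $\chi$ be a smooth cutoff equal to $1$ near $0$. The maps $f+\chi((\cdot-\mu_0)/r)(A-f)$ are affine near $\mu_0$ and tend to $f$ in $C^1$ as $r\to0$. Adding the perturbation of \Cref{lem:bump}, with $\delta$ small, produces a nearby element of $\mathcal G(U,k,\Lambda)$.

\begin{proof}[Proof of \Cref{thm:pullback}]
Intersect the sets $\mathcal G(U,k,\Lambda)$ over balls with rational center and radius, all $k<n$, and all positive integers $\Lambda$. By \Cref{lem:area}(a), every $f$ in the intersection has the stated property.
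\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Suppose that $\varepsilon_{k,L}(f)=0$ and $\Lip f<M$, where $M$ is a positive integer. Take a minimizing sequence $(\sigma_j^+,\sigma_j)$ and put
\[
e_j=\sigma_j^+\circ f,\qquad f_j=\sigma_j\circ e_j .
\]
The maps $f_j$ are equi-Lipschitz and converge to $f$ in $L^2$, hence uniformly. After subtracting constants and passing to a subsequence, $e_j$ converges uniformly to an $LM$-Lipschitz map $e$. The chain rule and the second term of \eqref{eq:loss} show that $f_j^*\omega-e_j^*\omega\to0$ in $L^2$.

The derivatives $Df_j$ converge weakly in $L^2$. Together with uniform convergence, this gives $f_j^*\lambda\to f^*\lambda$, and hence $f_j^*\omega\to f^*\omega$, in distributions. The same holds for $e_j$. Therefore $e^*\omega=f^*\omega$ almost everywhere. By \Cref{lem:area}(a), $f\notin\mathcal G(U,k,2L^2M^2)$ for any ball $U\subset I$.

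Consequently, for a fixed ball $U$, we have $\varepsilon_{k,L}>0$ on the open dense set
\[
\bigcup_{M\ge1}\bigl(\{\Lip f<M\}\cap\mathcal G(U,k,2L^2M^2)\bigr).
\]
Since $\varepsilon_{k,L}$ is nonincreasing in $L$, intersecting over $k<n$ and integers $L$ finishes the proof.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:flat} and \ref{thm:orbit}}

Fix a small $\delta'>0$ with $\delta'/(1-\delta')\le\delta$. If $\varphi:\R^4\to\R^{2n}$ is $\delta'$-Lipschitz and $f=S_c+\varphi$, then $S_c^\top f$ is a homeomorphism of $\R^4$ whose inverse is $(1-\delta')^{-1}$-Lipschitz. Hence $f$ is a $2$-Lipschitz embedding onto a $\delta$-flat graph.

\begin{proof}[Proof of \Cref{thm:flat}]
Apply \Cref{lem:bump} with $d=4$, $A=S_c$, $k=n-1$, $\Lambda=8L^4$ and $\delta'$. Put $f=S_c+\varphi$ and $\mathcal X=f(X)$. For every autoencoder in the statement, $\sigma\circ\sigma^+\circ f$ has a $\Lambda$-reduction in $\R^{2n-2}$ by \Cref{lem:area}(b). The lower bound follows from \Cref{lem:finite}.

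It remains to parameterize the image symplectically. We have $f^*\omega=\omega+d(f^*\lambda-\lambda)$, where $f^*\lambda-\lambda$ is smooth and compactly supported. Since $\delta'$ is small, all convex combinations of $\omega$ and $f^*\omega$ are nondegenerate. Moser's argument \cite{moser} gives a compactly supported diffeomorphism $\chi$ of $\R^4$ with $\chi^*f^*\omega=\omega$. Take $\sigma_*=f\circ\chi$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:orbit}]
Choose balls $B_j$ with disjoint closures in $\R^4\setminus\{0\}$ that converge to $0$. Apply \Cref{lem:bump} in $B_j$ with $A=S_c$, $k=n-1$, $\Lambda=j$ and $\delta'$, obtaining $\varphi_j$ and $X_j$. The supports are disjoint, so $\varphi=\sum_j\varphi_j$ is $\delta'$-Lipschitz. The map $f=S_c+\varphi$ is a smooth immersion away from $0$, and $f(0)=0$.

By general position, there is a smooth embedded curve $[-1,\infty)\to\R^4\setminus\{0\}$ that tends to $0$ and visits every point of $\bigcup_jX_j$ at a nonnegative parameter. Let $\gamma$ be its image under $f$. This curve is properly embedded in $\R^{2n}\setminus\{0\}$.

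The vector $-J_{2n}\dot\gamma$ is normal to $\gamma$. Hence there is a smooth function $H_0$ on $\R^{2n}\setminus\{0\}$, with bounded support, such that $H_0=0$ and $\nabla H_0=-J_{2n}\dot\gamma$ along $\gamma$. Indeed, such functions exist locally, and a partition of unity preserves both conditions. Let $(\chi_i)$ be a locally finite partition of unity on $\R^{2n}\setminus\{0\}$ with compact supports. For sufficiently small $\epsilon_i>0$, the series
\[
H=\sum_i\epsilon_i\chi_iH_0
\]
converges with all derivatives on $\R^{2n}$. Then $H\in C_c^\infty$, the origin is an equilibrium, and $J_{2n}\nabla H$ is a positive multiple of $\dot\gamma$ along $\gamma$. The forward orbit of $\gamma(0)$ is therefore $\gamma([0,\infty))$.

Given $L$, take $j\ge8L^4$. The orbit contains $f(X_j)$, and \Cref{lem:area}(b) and \Cref{lem:finite} give the lower bound as before.
\end{proof}

\subsection{Proof of Theorem \ref{thm:positive}}

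We use the following form of Whitney's extension theorem.

\begin{theorem}[$C^{1,1}$ extension; see {\cite[Section~1]{azagra}}]\label{thm:whitney}
Let $X\subset\R^n$. Suppose that $F:X\to\R$ and an $M$-Lipschitz map $G:X\to\R^n$ satisfy
\[
|F(y')-F(y)-G(y)\cdot(y'-y)|\le M|y'-y|^2\qquad(y,y'\in X).
\]
Then there is $V\in C^{1}(\R^n)$ with $\nabla V=G$ on $X$ and $\Lip\nabla V\le C_nM$.
\end{theorem}

\begin{proof}[Proof of \Cref{thm:positive}]
Constants $C$ are independent of $\varepsilon$.

\emph{Step 1: graph coordinates.}
Let $f\in C^{1,\alpha}$ with $0<\alpha\le1$, and let $\Sigma$ be the closure of the set of unit secant vectors of $f(I)$. It is the union of a locally Lipschitz image of a subset of $I\times I$ and an $\alpha$-H\"older image of $I\times S^{d-1}$. Its Hausdorff dimension is thus at most $2d/\alpha$.

Put $\pi(q,p)=(q_1,\dots,q_k)$. The orthogonal symplectic matrices act transitively on the unit sphere. For a Haar-distributed such matrix $O$ and a unit vector $v$, the probability that $|\pi Ov|\le r$ is at most $Cr^k$. If $k>2d/\alpha$, then $\Sigma$ has zero $k$-dimensional Hausdorff measure, and covering it by small balls shows that almost surely $\pi O$ does not vanish on $\Sigma$. Then $\pi Of$ is bi-Lipschitz.

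The latter condition is open in $C^1$. Smooth embeddings are dense, so for $k>2d$ a suitable $O$ exists on an open dense subset of $\Emb$. This is the set in (b). In both cases we replace $f$ by $Of$.

Split $q$ and $p$ into their first $k$ and last $n-k$ coordinates. Then $f(I)$ lies in a graph
\[
\mathcal N=\{(v,a(v);\,b(v),c(v)):v\in\R^k\}
\]
with $a,b,c$ compactly supported. In case (a) these maps can be taken in $C^{1,\alpha}$, by the inverse function theorem and a partition of unity. In case (b) we take Lipschitz extensions and then mollify them at scale $\varepsilon^2$, after which $f(I)$ lies within $C\varepsilon^2$ of $\mathcal N$.

\emph{Step 2: latent momenta.}
The two-form $\beta=d(b\cdot dv+c\cdot da)$ on $\R^k$ is closed and compactly supported. The codifferential of its Newton potential is a primitive $u\cdot dv$ of $\beta$. In case (a), $\beta\in C^\alpha$, so $\Lip u\le C$ by the Schauder estimate \cite[Chapter~4]{gilbarg}. In case (b), $\|\beta\|_\infty\le C$ and $\Lip\beta\le C\varepsilon^{-2}$. Splitting the singular integral for $Du$ at distance $\varepsilon^2$ gives $\Lip u\le C\log(1/\varepsilon)$.

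In both cases $(u-b)\cdot dv-c\cdot da=dF$ for some $F\in C^1(\R^k)$.

\emph{Step 3: the shears.}
On $X=\{(v,a(v))\}$, the pair $F$ and $G=(u-b,-c)$ satisfies the hypothesis of \Cref{thm:whitney} with $M=C(1+\Lip u)$. This follows by integrating $dF$ along segments in $\R^k$. The resulting shear maps $(v,a;b,c)$ to $(v,a;u,0)$. A quarter turn in the last $n-k$ canonical planes maps this point to $(v,0;u,-a)$. A second use of \Cref{thm:whitney}, with $X=\R^k\times\{0\}$, $F=0$ and $G=(0,a)$, gives a shear that maps it to $(v,0;u,0)$.

The composition $\Psi$ of these maps sends $\mathcal N$ into $S_c\R^{2k}$, and $\Psi^{\pm1}$ are $L$-Lipschitz with $L=C(1+\Lip u)$. Mollifying the two potentials preserves these bounds and changes $\Psi$ uniformly by at most $\varepsilon/2L$. With $\mathcal T=\Psi^{-1}$, every $x\in f(I)$ then satisfies
\[
|x-\sigma(\sigma^+(x))|\le L\operatorname{dist}(\Psi(x),S_c\R^{2k})\le L^2\operatorname{dist}(x,\mathcal N)+\frac\varepsilon2\le\varepsilon
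\]
for small $\varepsilon$. Finally, we undo the change of coordinates $O$. Every symplectic matrix is a product of five linear shears \cite{jin}, and the quarter turn is a product of three. The total number of shears is ten.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that symplecticity, Lipschitz stability and arbitrarily accurate reconstruction are in general incompatible with any reduction of dimension. Without symplecticity, a $C^1$ manifold parameterized by a cube is compressed exactly to its own dimension. Without a fixed Lipschitz bound, a generic one is compressed by ten shears to a dimension independent of the phase space. With both requirements, a generic one of dimension at least four needs the whole phase space. A stable approximation theory for symplectic autoencoders must therefore use more than first-order bounds on the data, or let the Lipschitz constant or the latent dimension depend on the accuracy.

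The lower bounds are qualitative. The proof uses compactness and gives no estimate of $\varepsilon_{k,L}(f)$, so it does not say at what accuracy the obstruction becomes visible in computation. Two problems remain open: to determine how fast the Lipschitz constant must grow below the logarithmic bound of \Cref{thm:positive}, and to decide whether the same incompressibility occurs in dimensions two and three.

\end{document}
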